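# Universal approximation of isotropic polyconvex hyperelasticity by neural networks – optimal rates and minimal architectures for compressible and incompressible materials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex Signed Singular Value Neural Networks (CSSV-NNs) approximate frame-indifferent, isotropic polyconvex energies uniformly on compact sets. They average 24 evaluations of a convex network with six inputs, or seven for compressible materials. This work makes that theorem quantitative and proves a converse. With $N$ Softplus neurons, one per layer, the energy error and the mean squared stress error are $O(N^{-1})$ for incompressible and $O(N^{-2/3})$ for compressible materials. No smoothness is assumed, and the exponents for the energy are optimal in the sense of metric entropy. Energies of class $C^r$ are approximated in $C^r$. Conversely, no fixed choice of inputs that are convex in the minors gives a universal averaged network with fewer inputs or fewer evaluations. In particular, the reduced CSSV-NN is not universal, and its polyconvexity criterion is not necessary even under incompressibility. Finally, the best worst-case accuracy attainable with $k$ fixed isotropic polyconvex invariants has the exact order $k^{-1/5}$.

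## 1 Introduction

Polyconvexity [4] is commonly built into a neural material model by feeding convex functions of the minors of the deformation gradient into an input convex neural network (ICNN) [6]. The choice of these inputs determines both the cost of the model and the materials it can describe.

Following earlier work of Mielke [5], Wiedemann and Peter [3] characterized isotropic polyconvexity through the signed singular values. On this basis, Geuken et al. introduced CSSV-NNs and proved universal approximation, first for compressible materials [2] and then for incompressible ones [1, Theorem 7]. The latter theorem is the starting point here. It gives no network size and does not address derivatives. The same paper compares three cheaper architectures. One of them, the reduced network with two inputs and four evaluations, fitted every incompressible example. The necessity of its polyconvexity criterion was left open, as was the universality of convex Deep Sets [1, Sections 3.2 and 7.3, Remark 1].

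The closest later results are due to Schneider. In [7], he proves qualitative $C^1$ approximation of compressible objective polyconvex energies by a different architecture. In [8], he derives approximation gaps from Jensen-type inequalities for a list of specific invariant systems and networks, and notes that this does not rule out finite invariant systems in general.

That Ball's criterion is not necessary is not claimed as new here. For compressible materials this goes back to [5]. For incompressible materials, Ball's criterion implies true-stress–true-strain monotonicity [9], and [10] cites a note whose title states that polyconvexity does not.

The contributions of the present work are:

- A universal approximation theorem for networks of width one, with rates, a matching entropy bound and convergence of derivatives of any order (Theorem 4).
- Its converse: a universal architecture with $k$ inputs and $n$ evaluations exists if and only if $n=24$ and $k\ge6$, or $k\ge7$ in the compressible case (Theorem 7).
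- Explicit energies that answer the two questions of [1] in the negative and exclude every finite system of polyconvex invariants, for any material symmetry (Corollaries 8 and 9).
- The exact order $k^{-1/5}$ for the best system of $k$ isotropic polyconvex invariants (Theorem 11).

Sections 2 and 3 fix the energies and the networks. Section 4 contains the approximation theorem, Section 5 its converse and Section 6 the rate for invariants. One explicit construction is deferred to the appendix.

## 2 Polyconvex energies in signed singular values

### 2.1 The incompressible and the compressible case

Both cases are treated together. Let $\nu\in\mathbb R^3$ denote the signed singular values, let $J=\nu_1\nu_2\nu_3$, and let $d$ be the number of independent stretches:

$$
\begin{aligned}
d=2:&\quad M=\{J=1\},&& m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2),\\
d=3:&\quad M=\{J>0\},&& m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2,J).
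\end{aligned}
$$

Neighborhoods and interior points of subsets of $M$ are relative to $M$. Products and exponentials of vectors are taken componentwise. Put $\Sigma=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\}$. Every $\nu\in M$ has the form $\sigma e^{\xi}$ with $\sigma\in\Sigma$ and $\xi\in H$, where $H=\{\xi_1+\xi_2+\xi_3=0\}$ for $d=2$ and $H=\mathbb R^3$ for $d=3$.

The sign changes in $\Sigma$ and the permutations generate the group $\Pi_3$ of order 24. The group average is written

$$\langle u\rangle=\frac1{24}\sum_{S\in\Pi_3}u\circ S .$$

As in [1], polyconvexity includes lower semicontinuity of the convex representative.

**Theorem 1 (Singular value polyconvexity, [3] and [1, Corollary 2]).** *A function $\Psi\colon M\to\mathbb R\cup\{\infty\}$ represents a frame-indifferent, isotropic polyconvex energy if and only if it is $\Pi_3$-invariant and $\Psi=g\circ m$ for a convex, lower semicontinuous $g\colon\mathbb R^{d+4}\to\mathbb R\cup\{\infty\}$.*

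Such functions are simply called *energies*. Fix arbitrary numbers $1<R<R'$ and set

$$V_R=\{\nu\in M: R^{-1}\le|\nu_i|\le R\},\qquad \|u\|=\sup_{V_R}|u|,$$

$$\mathcal P=\{\text{energies }\Psi:\ |\Psi|\le1\text{ on }V_{R'}\}.$$

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $R$ and $R'$ unless stated otherwise.

Let $\mathcal A$ be the span of $1$ and the components of $m$. Let $\mathcal A_0$ be the span of the first six components, so that $\mathcal A_0=\{a\in\mathcal A:\langle a\rangle=0\}$. The $d+5$ spanning monomials are linearly independent on every nonempty open subset of $M$. The supremum over a fixed nonempty open set contained in $V_R$ is therefore a norm on $\mathcal A$, equivalent to the Euclidean norm $|a|_2$ of the coefficients. Distances and angles in $\mathcal A$ refer to $|\cdot|_2$. The group $\Pi_3$ acts on $\mathcal A$ by isometries.

### 2.2 Supporting functions

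A function $u\colon V_R\to\mathbb R$ is *$m$-convex* if $u=g\circ m$ with $g$ convex on $\operatorname{conv}m(V_R)$. A *support* of $u$ at $\nu^*$ is an $a\in\mathcal A$ with $a\le u$ on $V_R$ and $a(\nu^*)=u(\nu^*)$. A set $Y\subset M$ *encloses* $\nu^*\in Y$ if $m(\nu^*)$ lies in the interior of $\operatorname{conv}m(Y)\subset\mathbb R^{d+4}$. By the supporting hyperplane theorem, this holds unless some nonzero $a\in\mathcal A$ is non-negative on $Y$ and vanishes at $\nu^*$.

**Lemma 2 (Enclosed points).**

*(a) Let $a\in\mathcal A$ vanish at $\nu^*$ and be non-negative near $\nu^*$. If $d=3$, then $a=0$. If $d=2$, then, with $r_i=\nu_i/\nu_i^*$,*

$$a=\sum_{i=1}^3\alpha_i(r_i+r_i^{-1}-2)+\gamma\prod_{i=1}^3(r_i-1),\tag{1}$$

*where $Q(\xi)=\sum_i\alpha_i\xi_i^2$ is positive semidefinite on $H$. In particular, $\alpha_i+\alpha_j\ge0$ for $i\ne j$.*

*(b) Let $Y$ be a neighborhood of $\nu^*$. If $d=2$, suppose that for two different indices $i$ the set $Y$ contains a point with $r_i=1$ whose other two ratios are negative. Then $Y$ encloses $\nu^*$.*

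*Proof.* (a) For $d=3$, the function $a$ is affine in each variable. Its value at $\nu^*$ is thus the mean of its values at the vertices of a small axis-parallel cube centered there. These eight values must vanish, so $a=0$.

For $d=2$, write $a=\sum_i\alpha_i(r_i+r_i^{-1}-2)+\sum_i\gamma_i(r_i-r_i^{-1})$ and put $r=e^\xi$. The first-order condition for a minimum at $\xi=0$ makes all $\gamma_i$ equal. The second-order condition gives $Q\ge0$. Finally, $\sum_i(r_i-r_i^{-1})=\prod_i(r_i-1)$ because $r_1r_2r_3=1$.

(b) Let $a\ge0$ on $Y$ and $a(\nu^*)=0$. Only $d=2$ needs attention. At a point with $r_3=1$ and $r_1=1/r_2<0$, Eq. (1) gives $a=(\alpha_1+\alpha_2)(r_1+r_1^{-1}-2)$. Hence $Q(1,-1,0)=\alpha_1+\alpha_2\le0$. Applied to the two given indices, this argument shows that the semidefinite form $Q$ vanishes on a basis of $H$. So $Q=0$ on $H$, which gives $\alpha=0$. The product in (1) changes sign near $\nu^*$ along $\xi\in\mathbb R(2,-1,-1)$, so $\gamma=0$ as well. ∎

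Since $V_R$ is invariant under $\Sigma$, it encloses each of its interior points. Every $m$-convex function therefore has a support at each such point.

Likewise, $\operatorname{conv}m(V_{R'})$ contains a ball of some fixed radius $\rho$ around every point of the compact set $m(V_R)$. If $\Psi=g\circ m\in\mathcal P$, then $g\le1$ on these balls and $g\ge-1$ at their centers. Subgradients at the centers thus have norm at most $2/\rho$. Consequently,

$$\text{every }\Psi\in\mathcal P\text{ has at every }\nu\in V_R\text{ a support }a\text{ with }|a|_2\le C.\tag{2}$$

## 3 Isotropic polyconvex neural networks with general inputs

### 3.1 CSSV-NNs of width one

A CSSV-NN is a function $\langle\mathcal{NN}\circ m\rangle$, where $\mathcal{NN}$ is an ICNN. Each neuron of an ICNN applies a convex non-decreasing activation to an affine function of the input plus a non-negative combination of the previous layer. For $d=2$ this is the inc-CSSV-NN of [1].

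Given $a_0,\dots,a_N\in\mathcal A$ and $\tau>0$, define $N$ Softplus neurons by

$$z_0=0,\qquad z_{i+1}=\log\bigl(1+\exp(z_i+(a_i-a_{i+1})/\tau)\bigr).$$

Induction gives $z_i=\log\sum_{j\le i}e^{(a_j-a_i)/\tau}$. A linear output layer therefore produces

$$f=\tau z_N+a_N=\tau\log\sum_{i=0}^Ne^{a_i/\tau},\qquad 0\le f-\max_ia_i\le\tau\log(N+1).\tag{3}$$

The CSSV-NN $\langle f\rangle$ is called a *chain network with $N$ neurons*. Nested maxima and their smooth versions are standard in convex network approximation [11, 12, 13].

### 3.2 General input systems

An *input system* is a tuple $\phi=(\phi_1,\dots,\phi_k)$ of $m$-convex functions, which need not be smooth. An outer function $G\colon\mathbb R^k\to\mathbb R$ is *admissible* if it is convex, and non-decreasing in each argument $j$ with $\phi_j\notin\mathcal A$. The associated *model* is $\langle G\circ\phi\rangle$. Its number $n$ of *evaluations* is the number of distinct maps $\phi\circ S$ with $S\in\Pi_3$.

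This definition covers all four architectures of [1], with any width, depth and convex non-decreasing activation. For $d=3$, each of them has the additional input $J$.

| Network | Inputs for $d=2$ | $k$ | $n$ |
|---|---|---|---|
| CSSV-NN | $m_1,\dots,m_6$ | 6 | 24 |
| Reduced CSSV-NN | $e_1=m_1+m_2+m_3,\ e_2=m_4+m_5+m_6$ | 2 | 4 |
| Ball NN | $\lvert m_1\rvert,\dots,\lvert m_6\rvert$ | 6 | 6 |
| UInvar NN | $\sum_{j\le3}\lvert m_j\rvert,\ \sum_{j=4}^6\lvert m_j\rvert$ | 2 | 1 |

The worst-case error of an input system is

$$\mathcal E(\phi)=\sup_{\Psi\in\mathcal P}\ \inf_{G\text{ admissible}}\|\Psi-\langle G\circ\phi\rangle\|.$$

The system is *universal* if $\mathcal E(\phi)=0$.

The function $f=G\circ\phi$ is $m$-convex, and a support can be written down explicitly. Let $a_j$ be a support of $\phi_j$ at $\nu^*$, always with $a_j=\phi_j$ if $\phi_j\in\mathcal A$. Let $w\in\partial G(\phi(\nu^*))$. Then $w_j\ge0$ unless $\phi_j=a_j$. By the subgradient inequality,

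$$f_*=f(\nu^*)+\sum_jw_j\bigl(a_j-a_j(\nu^*)\bigr)\quad\text{satisfies}\quad 0\le\sum_j|w_j|(\phi_j-a_j)\le f-f_* .\tag{4}$$

In particular, $f_*$ is a support of $f$ at $\nu^*$.

**Lemma 3 (Flatness).** *Let $Y\subset V_R$ enclose $\nu^*$, and let $Y\subset Z\subset V_R$. Let $f$ be $m$-convex with $|\langle f\rangle-p|\le\varepsilon$ on $Z$ for some $p\in\mathcal A$. Then every support $f_*$ of $f$ at $\nu^*$ satisfies $f-f_*\le C\varepsilon$ on $Z$, where $C$ depends only on $R$, $Y$ and $\nu^*$.*

*Proof.* Choose $\kappa\in(0,1)$ so small that $(m(\nu^*)-\kappa m(\nu))/(1-\kappa)\in\operatorname{conv}m(Y)$ for all $\nu\in V_R$. Given $\nu\in Z$, there is then a finitely supported probability measure $\omega$ on $Z$ with $\int m\,d\omega=m(\nu^*)$ and $\omega(\{\nu\})\ge\kappa$.

The functional $\Delta(u)=\int u\,d\omega-u(\nu^*)$ vanishes on $\mathcal A$. It is non-negative on $m$-convex functions, and in particular on each $f\circ S$. Hence

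$$\kappa(f-f_*)(\nu)\le\Delta(f-f_*)=\Delta(f)\le24\,\Delta(\langle f\rangle-p)\le48\,\varepsilon .\qquad∎$$

## 4 Quantitative universal approximation theorem for CSSV-NNs

The rate below is governed by the number $d$ of independent stretches, although the network has $d+4$ inputs. The proof adapts the covering argument of Dudley [14] to semiconvex functions of the logarithmic stretches. The lower bound is a bump construction of the kind used for the entropy of convex functions [15].

Let $\Xi=\{\xi\in H:|\xi_i|\le\log R\}$. The gradient of $\xi\mapsto\Psi(e^\xi)$ is the vector of principal Kirchhoff stresses, or its deviatoric part if $d=2$.

**Theorem 4 (Universal approximation with rates and derivatives).**

*(a) For every $\Psi\in\mathcal P$ and $N\ge3$ there is a chain network $\Psi_N$ with $N$ neurons such that*

$$\|\Psi-\Psi_N\|+\int_\Xi\bigl|\nabla_\xi\bigl[(\Psi-\Psi_N)(e^\xi)\bigr]\bigr|^2d\xi\le CN^{-2/d}.$$

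*Its weights can be stored in $CN\log N$ bits.*

*(b) For small $\varepsilon$, every family of functions that approximates each $\Psi\in\mathcal P$ within $\varepsilon$ on $V_R$ has at least $2^{c\varepsilon^{-d/2}}$ members. Hence no method that stores $CN\log N$ bits has a better exponent for the energy error.*

*(c) Let $\Psi$ be any energy and let $V\subset M$ be compact. If $\Psi|_V$ is finite and continuous, then $\Psi$ is a uniform limit of chain networks on $V$. If $\Psi$ is of class $C^r$ near $V$, with $r\in\mathbb N$, then it is a limit of chain networks in $C^r(V)$.*

*Proof.* (a) All functions are regarded as functions of $\xi\in\Xi$. Let $a_\xi$ be a support of $\Psi$ at $e^\xi$ as in (2), and put $q(\xi)=(\nabla a_\xi)(\xi)$. The gradients and Hessians of all $a_\xi$ are bounded on $\Xi$ by some $\Lambda\le C$. Set $T(\xi)=q(\xi)+(\Lambda+1)\xi$. Since $a_\eta(\xi)\le a_\xi(\xi)$, Taylor's formula gives

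$$
\begin{aligned}
0\le\Psi(\eta)-a_\xi(\eta)&\le[a_\eta(\eta)-a_\eta(\xi)]-[a_\xi(\eta)-a_\xi(\xi)]\\
&\le(T(\eta)-T(\xi))\cdot(\eta-\xi)-|\eta-\xi|^2\le\tfrac14|T(\eta)-T(\xi)|^2 .
\end{aligned}
$$

The set $T(\Xi)$ lies in a $d$-dimensional ball of radius $C$. It therefore contains a $CN^{-1/d}$-net with at most $(N+1)/4$ points. Take the corresponding supports and their compositions with the four sign changes. With repetitions, this gives $a_0,\dots,a_N$ such that $\|\Psi-\max_ia_i\|\le CN^{-2/d}$.

Round all coefficients to multiples of $1/N$ and use (3) with $\tau=N^{-2}$. This adds an error of at most $C/N$. Averaging does not increase the error, because $\Psi$ is invariant. The energy estimate and the bit count follow.

For the gradient, note that $\Psi=\sup_\xi a_\xi$ is $C$-Lipschitz on $\Xi$ and becomes convex when $C|\xi|^2$ is added. The same holds for $\Psi_N$. Indeed, the gradient of (3) is a convex combination of the $\nabla a_i$, and its Hessian is the same combination of the $\nabla^2a_i$ plus a positive semidefinite matrix. On any chord of $\Xi$, the difference $u=\Psi-\Psi_N$ therefore has a derivative with $\sup|u'|+\operatorname{Var}u'\le C$. Integration by parts yields

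$$\int(u')^2\le\|u\|\,(2\sup|u'|+\operatorname{Var}u')\le C\|u\| .$$

It remains to integrate over parallel chords in $d$ orthogonal directions.

(b) The map $\pi(\nu)=(\nu_1,\dots,\nu_d)$ is injective on $M$ and linear in $m$. Fix a cube in $\pi(\{\nu\in V_R:\nu_1>\nu_2>\nu_3>0\})$ and divide it into $K^d$ equal cubes with centers $y_i$. Fix a smooth bump $\beta$ with sufficiently small support, $\beta(0)>0$ and $|\nabla^2\beta|\le2$. For $\theta\in\{0,1\}^{K^d}$, the function

$$g_\theta(y)=|y|^2+K^{-2}\sum_i\theta_i\,\beta(K(y-y_i))$$

is convex, so $c\langle g_\theta\circ\pi\rangle\in\mathcal P$. At $\pi^{-1}(y_i)$, only the identity element of $\Pi_3$ contributes a bump to the average. These $2^{K^d}$ energies thus have mutual distances at least $cK^{-2}$. Taking $K$ to be a small multiple of $\varepsilon^{-1/2}$ proves the claim.

(c) Replace $V$ by $\Pi_3V$. The energy is the supremum of its minorants in $\mathcal A$. By continuity and compactness, a finite maximum of such minorants is uniformly close to $\Psi$ on $V$. Eq. (3) gives the first assertion.

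For the second, let $V'$ be an invariant compact neighborhood of $V$ near which $\Psi$ is $C^r$. For a mollifier $\varrho$ on $H$, put

$$\mathcal Ku(\nu)=\int_H\varrho(\xi)\,u(e^\xi\nu)\,d\xi .$$

If the support of $\varrho$ is small, then $\|\mathcal K\Psi-\Psi\|_{C^r(V)}<\varepsilon$ and $\|\mathcal Ku\|_{C^r(V)}\le C_{\varrho,r,V}\sup_{V'}|u|$. The first step, applied on $V'$, provides $f$ of the form (3) with $\|\mathcal Kf-\mathcal K\Psi\|_{C^r(V)}<\varepsilon$.

Since $f$ is smooth, $\mathcal Kf$ is a $C^r(V)$-limit of arithmetic means of functions $f(e^\xi\,\cdot)$. Each of these has the form (3), because $\mathcal A$ is invariant under $\nu\mapsto e^\xi\nu$. Multiplying out the sums shows that a mean of $K$ such functions again has the form (3), with parameter $\tau/K$. Averaging over $\Pi_3$ completes the proof. ∎

**Remark 1.** Continuity on $V$ is necessary for uniform approximation, and it enters [1] through Lemma 6 there. Part (c) requires no smoothness of the convex representative $g$.

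## 5 Necessary numbers of inputs and evaluations

The converse is proven in three steps. A family of test energies is introduced first. It is then shown that averaging does not help to approximate them. Finally, their kinks are compared with those the inputs can produce.

### 5.1 Test energies

For $t>1$ and $\sigma\in\Sigma$, let

$$p^t_\sigma(\nu)=\prod_{i=1}^3(\sigma_i\nu_i-t)=J-t^3+t\sum_{i=1}^3\sigma_i(t\,m_i-m_{i+3}),\qquad \Psi_t=\max_{\sigma\in\Sigma}p^t_\sigma .\tag{5}$$

The group $\Pi_3$ permutes the four functions $p^t_\sigma\in\mathcal A$. This action is faithful, transitive on pairs and independent of $t$. Thus $\Psi_t$ is an energy. In ordered principal stretches $\lambda_1\ge\lambda_2\ge\lambda_3$ it reads

$$\Psi_t=\begin{cases}(\lambda_1-t)(\lambda_2-t)(\lambda_3-t)&\text{if }\lambda_1\le t,\\(\lambda_1-t)(\lambda_2+t)(\lambda_3+t)&\text{if }\lambda_1\ge t.\end{cases}$$

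Fix $s\in(1,\sqrt R)$ and a compact interval $I\subset(1,s)$ of positive length. Then $c\Psi_t\in\mathcal P$ for all $t\in I$. Define a base point, cells and lines by

$$\nu^*=(s^2,-s^{-1},-s^{-1}),\qquad Z^t_\sigma=\{\nu\in V_R:p^t_\sigma(\nu)=\Psi_t(\nu)\},\qquad L^t_{\sigma\sigma'}=\mathbb R\,(p^t_\sigma-p^t_{\sigma'}).$$

**Lemma 5 (Geometry of the cells).**

*(a) For each $\sigma$, some neighborhood of $\sigma\nu^*$ encloses $\sigma\nu^*$ and lies in $Z^t_\sigma$ for all $t\in I$.*

*(b) For $\sigma\ne\sigma'$ and $t\in I$, there is a set $X\subset Z^t_\sigma\cap Z^t_{\sigma'}$ of at most $C$ points such that*

$$\operatorname{dist}(a,L^t_{\sigma\sigma'})\le C\sum_{\nu\in X}|a(\nu)|\qquad\text{for all }a\in\mathcal A .$$

*Proof.* Expanding (5) gives

$$p^t_{+++}-p^t_{+--}=2t\,(t-\nu_1)(\nu_2+\nu_3).\tag{6}$$

Hence $Z^t_\sigma=\sigma Z^t_{+++}$, where

$$Z^t_{+++}=\{\nu\in V_R:(t-\nu_i)(\nu_j+\nu_l)\ge0\text{ whenever }\{i,j,l\}=\{1,2,3\}\}.\tag{7}$$

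(a) The inequalities (7) are strict at $\nu^*$, uniformly in $t\in I$. They also hold at the permuted points $(-s^{-1},s^2,-s^{-1})$ and $(-s^{-1},-s^{-1},s^2)$. By Lemma 2(b), these two points together with a small neighborhood of $\nu^*$ enclose $\nu^*$. Multiplication by $\sigma$ gives the claim.

(b) By symmetry, it suffices to treat the pair in (6). By (6) and (7), both cells contain all points $(\nu_1,u,-u)\in M$ near $(-s^{-2},s,-s)$, for every $t\in I$.

On this set, the functions $1,\nu_1,\nu_2,\nu_2\nu_3,\nu_1\nu_2$ and, for $d=3$, $J$ reduce to distinct monomials. For $d=2$ these are $1,u^{-2},u,u^2,u^{-1}$ up to sign. The elements of $\mathcal A$ that vanish on this set are therefore exactly the functions $(\alpha+\beta\nu_1)(\nu_2+\nu_3)$. A finite subset, independent of $t$, has the same property.

Let $X$ consist of this subset and the point $(t,t^{-1/2},t^{-1/2})$, which also lies in both cells. Evaluation on $X$ is a linear map with kernel $L^t_{\sigma\sigma'}$. It depends continuously on $t$ and has constant rank. Its smallest nonzero singular value is thus bounded below on $I$. ∎

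The next lemma says that $\Psi_t$ is extremal among all $m$-convex functions modulo $\mathcal A$, in a stable way. The step involving triangles is the classical argument for the indecomposability of polytopes, cf. [16].

**Lemma 6 (Rigidity under averaging).** *Let $t\in I$, and let $f$ be $m$-convex with $\|\langle f\rangle-\Psi_t\|\le\varepsilon$. Let $f_\sigma$ be any support of $f$ at $\sigma\nu^*$. Then there is $\ell\in\mathcal A_0$ such that, for all $\sigma\in\Sigma$,*

$$0\le f-f_\sigma\le C\varepsilon\ \text{ on }Z^t_\sigma,\qquad |f_\sigma-p^t_\sigma-\ell|_2\le C\varepsilon .\tag{8}$$

*Proof.* The first estimate follows from Lemmas 3 and 5(a). It implies $|f_\sigma-f_{\sigma'}|\le C\varepsilon$ on $Z^t_\sigma\cap Z^t_{\sigma'}$. By Lemma 5(b), there are numbers $\theta_{\sigma\sigma'}=\theta_{\sigma'\sigma}$ with

$$f_\sigma-f_{\sigma'}=\theta_{\sigma\sigma'}(p^t_\sigma-p^t_{\sigma'})+O(\varepsilon)\quad\text{in }\mathcal A .$$

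By (5), the $p^t_\sigma$ are the vertices of a regular tetrahedron in $\mathcal A$ whose edge length is bounded above and below. Summing the last equation around each triangular face shows that all $\theta_{\sigma\sigma'}$ agree up to $O(\varepsilon)$. Hence $f_\sigma=\theta p^t_\sigma+\ell'+O(\varepsilon)$ for some $\theta\in\mathbb R$ and $\ell'\in\mathcal A$.

The cells cover $V_R$, so $\|f-\theta\Psi_t-\ell'\|\le C\varepsilon$. Averaging gives $\|(1-\theta)\Psi_t-\langle\ell'\rangle\|\le C\varepsilon$. Each cell contains a fixed open set, and therefore $|(1-\theta)p^t_\sigma-\langle\ell'\rangle|_2\le C\varepsilon$ for every $\sigma$. Subtracting two of these relations yields $\theta=1+O(\varepsilon)$, and then $\langle\ell'\rangle=O(\varepsilon)$. The choice $\ell=\ell'-\langle\ell'\rangle$ proves (8). ∎

### 5.2 The minimal architecture

**Theorem 7 (Minimality of the CSSV architecture).** *Let $\phi$ be an input system with $k$ inputs and $n$ evaluations.*

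*(a) If $n<24$, then $\mathcal E(\phi)\ge c/k$.*

*(b) If $k\le5$, then $\mathcal E(\phi)\ge c$. If $d=3$ and $k=6$, then $\mathcal E(\phi)>0$.*

*In each case the bound already holds for a fixed multiple of some $\Psi_t$ with $t\in I$. Consequently, a universal input system with $k$ inputs and $n$ evaluations exists if and only if $k\ge d+4$ and $n=24$.*

*Proof.* By (6), the lines $L^t_{\sigma\sigma'}$ and $L^{t'}_{\sigma\sigma'}$ form an angle of at least $c|t-t'|$. Given $b\in\mathcal A$ and $K\ge2$ equidistant parameters spanning $I$, all but at most one of these parameters therefore satisfy

$$|b|_2\le CK\operatorname{dist}(b,L^t_{\sigma\sigma'}).\tag{9}$$

(a) Since $n<24$, some $h\in\Pi_3$ other than the identity satisfies $\phi\circ h=\phi$. Choose $\sigma\ne\sigma'$ with $p^t_\sigma\circ h=p^t_{\sigma'}$, so that $hZ^t_{\sigma'}=Z^t_\sigma$. Fix supports $a_j$ of $\phi_j$ at $\sigma\nu^*$ and put $b_j=a_j-a_j\circ h$. These do not depend on $t$. Choose $t\in I$ such that (9) holds with $K=k+1$ for all $b_j$.

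Let $f=G\circ\phi$ satisfy $\|\langle f\rangle-\Psi_t\|\le\varepsilon$, and let $f_\sigma$ be its support (4) at $\sigma\nu^*$. If $\nu\in Z^t_\sigma\cap Z^t_{\sigma'}$, then both $\nu$ and $h\nu$ lie in $Z^t_\sigma$. Moreover, $\phi_j(h\nu)=\phi_j(\nu)$ implies

$$|b_j(\nu)|\le(\phi_j-a_j)(\nu)+(\phi_j-a_j)(h\nu).\tag{10}$$

By (4) and (8), it follows that $\sum_j|w_j||b_j(\nu)|\le C\varepsilon$. Lemma 5(b) and (9) then give

$$|f_\sigma-f_\sigma\circ h|_2=\Bigl|\sum_jw_jb_j\Bigr|_2\le\sum_j|w_j||b_j|_2\le Ck\varepsilon .$$

On $Z^t_{\sigma'}$, both $f_\sigma\circ h$ and $f_{\sigma'}$ are within $C\varepsilon$ of $f\circ h=f$. Hence $|f_\sigma\circ h-f_{\sigma'}|_2\le C\varepsilon$. With (8), this yields $c\le|p^t_\sigma-p^t_{\sigma'}|_2\le Ck\varepsilon$.

(b) Let $k\le6$, and fix supports $a_{j,\sigma}$ of $\phi_j$ at $\sigma\nu^*$. Up to sign, there are at most 36 differences $a_{j,\sigma}-a_{j,\sigma'}$. Among $K=4^6+37$ equidistant parameters, more than $4^6$ therefore satisfy (9) for each of these differences and its line $L^t_{\sigma\sigma'}$. Suppose that each of the corresponding energies $\Psi_t$ is approximated within $\varepsilon$ by a model.

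Fix one such $t$. Let $w_{j,\sigma}$ be the coefficients in (4) at $\sigma\nu^*$, and let $\sigma(j)$ maximize $|w_{j,\sigma}|$ over $\sigma$. On $Z^t_\sigma\cap Z^t_{\sigma(j)}$, Eqs. (4) and (8) give

$$|w_{j,\sigma}|\,|a_{j,\sigma}-a_{j,\sigma(j)}|\le|w_{j,\sigma}|(\phi_j-a_{j,\sigma})+|w_{j,\sigma(j)}|(\phi_j-a_{j,\sigma(j)})\le C\varepsilon .$$

By Lemma 5(b) and (9), $|w_{j,\sigma}|\,|a_{j,\sigma}-a_{j,\sigma(j)}|_2\le C\varepsilon$. Thus every $f_\sigma$, and by (8) every $p^t_\sigma+\ell$, lies within $C\varepsilon$ of

$$\mathcal B=\operatorname{span}\{1,a_{1,\sigma(1)},\dots,a_{k,\sigma(k)}\},\qquad\dim\mathcal B\le k+1 .$$

There are at most $4^6$ such spaces, so two parameters $t\ne t'$ share the same $\mathcal B$. By (5), the differences $p^t_\sigma-p^t_{\sigma'}$ span the three functions $tm_i-m_{i+3}$. Together with those for $t'$, they span $\mathcal A_0$. Hence

$$\operatorname{dist}(a,\mathcal B)\le C\varepsilon|a|_2\qquad\text{for all }a\in\mathbb R\oplus\mathcal A_0 .$$

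If $k\le5$, the seven-dimensional space $\mathbb R\oplus\mathcal A_0$ contains a nonzero vector orthogonal to $\mathcal B$. This forces $\varepsilon\ge1/C$.

Now let $d=3$ and $k=6$, and suppose that $\varepsilon$ can be taken arbitrarily small. One of the finitely many spaces $\mathcal B$ occurs along a sequence $\varepsilon\to0$. It contains $\mathbb R\oplus\mathcal A_0$, and so equals it by dimension. But $p^t_\sigma+\ell$ contains $J$ with coefficient 1 and has distance 1 from this space, a contradiction.

Finally, the system $\phi=m$ is universal by Theorem 4, and it remains so when inputs are appended. ∎

### 5.3 Consequences for existing criteria and networks

Following [17], a *convex Deep Set* is a model with inputs $\phi=\sum_{i=1}^3\chi(m_i,m_{i+3},J)$. Here $\chi\colon\mathbb R^3\to\mathbb R^k$ has convex components, and the convex function $G$ is non-decreasing in the arguments that belong to non-affine components. All of $k$, $\chi$ and $G$ may depend on the target. The reduced CSSV-NN is the case $\chi=\mathrm{id}$.

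**Corollary 8 (Reduced networks, Ball networks and Deep Sets).** *Let $d\in\{2,3\}$ and $1<t<\sqrt R$. On $V_R$, the energy $\Psi_t$ has positive distance from the set of all reduced CSSV-NNs, Ball NNs, UInvar NNs and convex Deep Sets. In particular, $\Psi_t$ is not a convex, lower semicontinuous function of $(e_1,e_2,J)$. The reduced criterion of [3] is thus not necessary in either the compressible or the incompressible case.*

*Proof.* By restriction to $J=1$, it suffices to treat $d=2$. Choose $s$ and $I$ with $t\in I$. Constants may now depend on $t$.

For the Ball inputs, take $h=\operatorname{diag}(1,-1,-1)$ and the supports $\pm m_j$ in the proof of Theorem 7(a). Each $b_j$ is a multiple of a single monomial, so by (6) it satisfies (9) for the given $t$. That proof therefore applies. UInvar NNs are special models with the Ball inputs.

Now let $\langle f\rangle$ be a convex Deep Set with error $\varepsilon$, and write $x(u)=(u,u^{-1},1)$. Fix $\sigma$ and $w\in\partial G(\phi(\sigma\nu^*))$. Let $\alpha_i$ be an affine minorant of the convex function $\psi=w\cdot\chi$ that touches it at $x(\sigma_i\nu_i^*)$. As in (4), $f$ has a support $f_\sigma=\mathrm{const}+\sum_i\alpha_i(x(\nu_i))$ at $\sigma\nu^*$ with

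$$0\le\sum_i(\psi-\alpha_i)(x(\nu_i))\le f-f_\sigma\le C\varepsilon\quad\text{on }Z^t_\sigma .$$

By (7), the point $(1,1,1)$ and all permutations of $(s,-1,-s^{-1})$ are interior to $Z^t_{+++}$. Each coordinate thus takes all values near 1 on $Z^t_\sigma$. Hence $(\alpha_i-\alpha_1)(x(u))=O(\varepsilon)$ for $u$ in a fixed interval, and the same bound holds for its coefficients with respect to $1,u,u^{-1}$.

Every $f_\sigma$ is therefore within $C\varepsilon$ of $\operatorname{span}\{1,e_1,e_2\}$. By (8), so is the function (6), which does not belong to this space. This gives $\varepsilon\ge c$.

Finally, suppose that $\Psi_t$ were a convex, lower semicontinuous function of $(e_1,e_2)$. As in Theorem 4(c), it would be a uniform limit of finite maxima of affine functions of these inputs, which has just been excluded. ∎

**Corollary 9 (No finite system of polyconvex invariants is universal).** *Let $I_1,\dots,I_k$ be finite, frame-indifferent polyconvex functions on $\{\det F>0\}$ or on $\{\det F=1\}$, with arbitrary material symmetry. There is $t\in I$ such that*

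$$\sup\bigl\{|G(I_1(F),\dots,I_k(F),\det F)-\Psi_t(\nu)|:\ F=\operatorname{diag}\nu,\ \nu\in V_R\bigr\}\ge c/k$$

*for every convex $G\colon\mathbb R^{k+1}\to\mathbb R$ that is non-decreasing in its first $k$ arguments.*

*Proof.* The functions $I_j(\operatorname{diag}\nu)$ and $J$ form an input system. It is invariant under $\Sigma$ by frame-indifference, so $n\le6$. Averaging does not increase the error, and Theorem 7(a) applies. ∎

Since $\Psi_t$ is isotropic, it belongs to every material symmetry class. Hence no finite system is expressive in the sense of [8], for any symmetry group.

**Remark 2.** The gaps persist under small uniform perturbations of the target. They therefore also hold for the analytic energy $\tau\log\sum_\sigma\exp(p^t_\sigma/\tau)$ with small $\tau$, which is a CSSV-NN with three neurons. Since $R>1$ is arbitrary, they occur in every neighborhood of the undeformed state.

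## 6 Exact approximation order of networks based on isotropic invariants

Input systems with $n=1$ correspond to the usual invariant-based models. For these, the bound $c/k$ can be improved to the exact order by using a five-parameter family of test energies. For $b\in\mathcal A_0$, let

$$\Phi_b=\max_{S\in\Pi_3}b\circ S,\qquad Z_b=\{\nu\in V_R:b(\nu)=\Phi_b(\nu)\}.$$

These orbit maxima are the building blocks of [3, 5].

**Lemma 10 (An open family of rigid energies).** *Let $d=2$. There are an interior point $\nu^\circ$ of $V_R$, a neighborhood $Y\subset V_R$ that encloses it, and a nonempty open subset $\mathcal U$ of the unit sphere of $\mathcal A_0$ with the following property. For each $b\in\mathcal U$, the set $Z_b$ contains $Y$ and five pairs $\mu_i,S_i\mu_i$ with $S_i\in\Pi_3$ such that*

$$\operatorname{dist}(a,\mathbb Rb)\le C\sum_{i=1}^5|a(\mu_i)-a(S_i\mu_i)|\qquad\text{for all }a\in\mathcal A_0 .\tag{11}$$

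The construction is carried out in Appendix A.

**Theorem 11 (Best accuracy of $k$ isotropic polyconvex invariants).** *For $d\in\{2,3\}$ and all $k\ge1$,*

$$c\,k^{-1/5}\le\inf\{\mathcal E(\phi):\ \phi\text{ has }k\text{ inputs and }n=1\}\le C\,k^{-1/5}.$$

*Proof.* *Upper bound.* Since $\mathcal E\le1$ always holds, assume $k\ge2$. Choose a $Ck^{-1/5}$-net $b_1,\dots,b_{k-1}$ of the five-dimensional unit sphere of $\mathcal A_0$, and put $\phi=(\Phi_{b_1},\dots,\Phi_{b_{k-1}},J)$.

By (2) and invariance, each $\Psi\in\mathcal P$ is on $V_R$ a supremum of functions $\alpha+\gamma J+\rho\,\Phi_b$ with $|b|_2=1$, $\rho\ge0$ and $|\alpha|,|\gamma|,\rho\le C$. Replacing each $b$ by a nearest $b_j$ changes the supremum by at most $Ck^{-1/5}$. The result is an admissible function of $\phi$.

*Lower bound.* The energies $c\Phi_b$ with $|b|_2=1$ belong to $\mathcal P$ in both cases. By restriction to $J=1$, it suffices to treat $d=2$.

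Fix supports $a_j$ of $\phi_j$ at $\nu^\circ$ and put $a_j^0=a_j-\langle a_j\rangle\in\mathcal A_0$. The unit vectors within angle $\vartheta$ of a given line form a set of surface measure at most $C\vartheta^5$. Hence some $b\in\mathcal U$ satisfies

$$|a^0_j|_2\le Ck^{1/5}\operatorname{dist}(a^0_j,\mathbb Rb)\qquad\text{for all }j .$$

Let $f=G\circ\phi=\langle f\rangle$ satisfy $\|f-\Phi_b\|\le\varepsilon$, and let $f_*$ be its support (4) at $\nu^\circ$. Lemma 3 gives

$$\sum_j|w_j|(\phi_j-a_j)\le f-f_*\le C\varepsilon\quad\text{on }Z_b .$$

In particular, $|f_*-b|\le C\varepsilon$ on $Y$, so $|b-\sum_jw_ja^0_j|_2\le C\varepsilon$.

Since $\phi$ is invariant, the argument for (10) applies to each pair $\mu_i,S_i\mu_i$. Together with (11), it gives $\sum_j|w_j|\operatorname{dist}(a_j^0,\mathbb Rb)\le C\varepsilon$. Therefore

$$1-C\varepsilon\le\sum_j|w_j||a^0_j|_2\le Ck^{1/5}\varepsilon .\qquad∎$$

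## 7 Conclusion

For incompressible materials, accuracy $\varepsilon$ is reached by a CSSV-NN with $O(\varepsilon^{-1})$ neurons in a single chain. A model based on fixed isotropic invariants needs of the order of $\varepsilon^{-5}$ of them for the same guarantee, however large its outer network is. Neither the six inputs nor the 24 evaluations can be reduced without losing universality. For compressible materials the same holds with $O(\varepsilon^{-3/2})$ neurons and seven inputs. The excellent fits of the reduced network in [1] therefore do not extend to all polyconvex energies.

The scope of the optimality statements should be kept in mind. Theorem 4(b) counts stored bits and does not address weights of unlimited precision. Theorem 7 concerns models formed by averaging, as in [1]. The exact decay in $k$ for $1<n<24$ is not determined here.

## Appendix A. Proof of Lemma 10: An open family of rigid energies

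*Proof.* The construction takes place at small strains. For $\delta>0$, let $(\sigma;\eta)\in\Sigma\times H$ stand for the point $\sigma e^{\delta\eta}\in M$. Each element of $\mathcal A_0$ has a unique representation

$$b^\delta_{A,B}(\sigma;\eta)=\sum_{i=1}^3\sigma_i\Bigl(A_i\frac{\sinh\delta\eta_i}{\delta}+B_i\cosh\delta\eta_i\Bigr),\qquad A,B\in\mathbb R^3 .$$

This expression extends continuously to $\delta=0$, where it equals $\sum_i\sigma_i(A_i\eta_i+B_i)$. The $\Pi_3$-orbit of $(\sigma;\eta)$ consists of all sign vectors in $\Sigma$ combined with all permutations of $\eta$.

*Step 1: the maximizers for $\delta=0$.* Take $A^0=(3,1,0)$ and $B^0=(-2,0,6)$. Consider the orbit with entries $x>y-x>-y$, that is, with $x/2<y<2x$. For each $\sigma$, the rearrangement inequality singles out a unique best permutation. The four candidates for the maximum are

$$
\begin{aligned}
P_0&=(+,+,+;\ x,\ y-x,\ -y),& P_1&=(+,-,-;\ x,\ -y,\ y-x),\\
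P_2&=(-,+,-;\ -y,\ x,\ y-x),& P_3&=(-,-,+;\ -y,\ y-x,\ x).
\end{aligned}
$$

After subtraction of the common term $x+y-8$, their values are $x+12$, $2x$, $2y+4$ and $y+16$. The following nine orbits are used.

| $(x,y)$ | Values | Maximizers |
|---|---|---|
| $(12,7)$ | $24,24,18,23$ | $P_0,P_1$ |
| $(15,13)$ | $27,30,30,29$ | $P_1,P_2$ |
| $(12,12)$ | $24,24,28,28$ | $P_2,P_3$ |
| $(13,10)$ | $25,26,24,26$ | $P_1,P_3$ |
| $(11,7)$ | $23,22,18,23$ | $P_0,P_3$ |
| $(11,6)$ | $23,22,16,22$ | $P_0$ |
| $(15,12)$ | $27,30,28,28$ | $P_1$ |
| $(13,13)$ | $25,26,30,29$ | $P_2$ |
| $(11,11)$ | $23,22,26,27$ | $P_3$ |

*Step 2: the five ties determine $(A^0,B^0)$ up to a factor.* For general $(A,B)$, the differences $D_i=b^0_{A,B}(P_{i-1})-b^0_{A,B}(P_i)$ are

$$
\begin{aligned}
D_1&=2(B_2+B_3)-(A_2+A_3)\,x,\\
D_2&=2(B_1-B_2)-(A_1-A_2)(y-x),\\
D_3&=2(B_2-B_3)+(A_2-A_3)\,y .
\end{aligned}
$$

Their six coefficients determine $(A,B)$. For $(A^0,B^0)$ they equal $D^0_1=12-x$, $D^0_2=2x-2y-4$ and $D^0_3=y-12$.

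Suppose that $b^0_{A,B}$ takes equal values on each of the five tied pairs in the table. The first three rows give $D_i=\theta_iD^0_i$ for some numbers $\theta_i$. The fourth gives $2\theta_2-2\theta_3=0$, and the fifth gives $\theta_1+4\theta_2-5\theta_3=0$. Hence all $\theta_i$ coincide, and $(A,B)\in\mathbb R(A^0,B^0)$. The $5\times6$ matrix of the tie conditions thus has rank 5.

*Step 3: perturbation.* In each of the first five rows, exactly two of the 24 values are maximal. Their difference is a non-constant affine function of $(x,y)$, so it changes sign. By the intermediate value theorem, the tie persists at a nearby $(x,y)$ for all $(\delta,A,B)$ close to $(0,A^0,B^0)$, and the tied values remain maximal.

The perturbed $5\times6$ matrix is close to that of Step 2, so its fifth singular value stays bounded below. Its kernel contains $(A,B)$ and hence equals $\mathbb R(A,B)$. For each fixed small $\delta>0$, this proves (11) for all $b=b^\delta_{A,B}$ with $(A,B)$ near $(A^0,B^0)$.

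Let $\nu^\circ=P_1(15,12)$. Let $Y$ consist of a small neighborhood of $\nu^\circ$ and the three points $P_0(11,6)$, $P_3(11,11)$ and $P_2(13,13)$. The maxima in the last four rows are strict, so $Y\subset Z_b$ for these $b$. All points involved lie in the interior of $V_R$ if $\delta$ is small.

*Step 4: $Y$ encloses $\nu^\circ$ for small $\delta$.* Otherwise, some nonzero $a\in\mathcal A$ is non-negative on $Y$ and vanishes at $\nu^\circ$. By Lemma 2(a), it has the form (1) with $r=\nu/\nu^\circ$. Normalize it by $|\alpha|+\delta|\gamma|=1$.

At the $i$-th of the three additional points, $r_i=e^{\delta\zeta_i}$ with $\zeta=(-4,12,3)$, while the other two ratios equal $-1+O(\delta)$. For $\{i,j,l\}=\{1,2,3\}$, Lemma 2(a) and the inequality $a\ge0$ at that point give

$$0\le\alpha_j+\alpha_l\le\delta\gamma\,\zeta_i+O(\delta).$$

Since $\zeta_1<0<\zeta_3$, it follows that $\delta\gamma=O(\delta)$. All three sums $\alpha_j+\alpha_l$ are then $O(\delta)$, so $\alpha=O(\delta)$. This contradicts the normalization for small $\delta$.

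Fix such a $\delta$. The functions $b^\delta_{A,B}$ from Step 3 form an open subset of $\mathcal A_0$. Neither $Z_b$ nor (11) changes when $b$ is multiplied by a positive number, so normalizing them yields $\mathcal U$. ∎
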